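# Hierarchical Tensor Ranks of Long-Range Ising Ferromagnets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the rank that a hierarchical tensor network needs to approximate a random field with long-range interactions. The field is the zero-field Ising ferromagnet on $\mathbb Z^D$ with couplings $|i-j|^{-\alpha}$, $\alpha>D$, in any mixture of its plus and minus states. It is observed on a cube of $d$ sites, and the $\ell_1$ error lies between $1/d$ and a small constant. For $D=1$, polynomial rank suffices at every temperature. For $D=1$ and $\alpha\neq2$, the optimal rank is $\exp(\Theta(\log^{2/3}d))$ at every noncritical temperature. At the critical temperature, which exists for $\alpha<2$, it is $d^{\Theta(1)}$. For $D\ge2$ it is $\exp(\Theta(d^{1-1/D}))$ at every temperature, even when the interaction across a cut grows faster than the area of the cut. The upper bounds follow from a general theorem that turns hierarchical matrix structure in the couplings, together with a fluctuation bound, into hierarchical tensor structure in the density.

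**Keywords:** Hierarchical Tensor Decomposition, Density Estimation, Long-Range Ising Model, Area Law

## 1. Introduction

A tensor-network density estimator can be no more accurate than the best network of its rank. Hierarchical tensor sketching, introduced by Peng, Chen, Stoudenmire and Khoo [1], estimates a density $p^*$ of $d$ variables by a network on a binary tree. Its error is the sum of an approximation error and an estimation error. The analysis in [1] bounds the second term under the assumption that $p^*$ has exactly low rank. The method, like its nonnegative successor [2], is aimed at spatial random fields, and [1] motivates it partly by the success of hierarchical matrices for such fields.

This leaves open whether the analogy with hierarchical matrices is correct. For finite-range interactions, the Markov property bounds the logarithm of the rank by the area of a cut. Hierarchical matrices, however, were designed for slowly decaying kernels such as $|i-j|^{-\alpha}$, for which there is no Markov property. In a chain with $1<\alpha<2$, the total coupling between the two halves is of order $d^{2-\alpha}$, and the chain has a phase transition [3]. The coupling matrix is compressible, but the density is the exponential of a large quadratic form.

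In this work we show that long-range ferromagnets are compressible at every temperature. Except in one borderline case, we determine the logarithm of the optimal rank up to a constant factor.

### 1.1. Prior work

The closest result in numerical analysis is that of Rohrbach, Dolgov, Grasedyck and Scheichl [4]. They bound tensor-train ranks of Gaussian densities through the singular values of off-diagonal blocks of the precision matrix. We share their idea of approximating the coupling across a cut by a polynomial in a few linear statistics. Our statistics are the multipole moments of [5, 6].

In physics, Wolf, Verstraete, Hastings and Cirac [7] bound the mutual information across a cut by the interaction energy across it. This gives an area law when $\alpha>D+1$. Kim, Kuwahara and Saito [8] reach smaller $\alpha$ under a decay-of-correlations hypothesis, which they verify at high temperature. Neither result bounds a rank.

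For chains with $\alpha>2$, where the interaction across a cut is bounded, quasi-polynomial [9] and polynomial [10] bond dimensions are known at every temperature. Those papers cover quantum chains, which we do not. For classical chains, we reduce their bounds to a subpolynomial one with the optimal exponent, and we treat the range $1<\alpha\le2$. We know of no earlier polynomial rank bound at the critical point.

Our main probabilistic tool is Gaussian domination [11, 12]. In the ordered phase we need a stronger concentration estimate. Cluster expansions control that phase at sufficiently low temperature [13]. We give a different argument that works at every temperature below the critical one.

### 1.2. Contributions

1. We bound the hierarchical rank of any Gibbs state with smooth pair couplings and controlled fluctuations (Theorem 4). For chains with $\alpha>2$, the bound is $\exp(O(\log^{2/3}(d/\epsilon)))$ at error $\epsilon$, with no fluctuation hypothesis and for arbitrary signs and external fields.

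2. For the zero-field power-law ferromagnet, in any mixture of its plus and minus states, we prove polynomial rank in one dimension and an area law in higher dimensions, at every temperature. We also prove matching upper and lower bounds on the logarithm of the rank, except when $D=1$, $\alpha=2$ and the temperature is critical or lower (Theorem 5). The lower bounds allow signed networks, while the upper bounds are attained by probability distributions.

These results concern the existence of approximations. We do not prove that a particular sketch finds them.

### 1.3. Organization

Section 2 constructs the network and Section 3 bounds its rank. Section 4 treats the Ising model, and Section 5 concludes. Appendix A collects preliminaries. Appendices B and C prove the fluctuation estimates and the lower bounds.

### 1.4. Notations

Let $\Lambda=\{0,\dots,M-1\}^D$, where $M\ge2$ is a power of two, and let $d=M^D$. Bisecting along the coordinate axes in turn gives a binary tree of $2d-1$ boxes, called *clusters*.

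For a real tensor $\tilde p(x_\Lambda)$, let $\operatorname{rank}(\tilde p)$ be the largest rank of an unfolding matrix $\tilde p(x_A;x_{\Lambda\setminus A})$ over clusters $A$. This is the least bond dimension of a hierarchical network representing $\tilde p$ [14]. Define
$$r_\epsilon(p)=\min\{\operatorname{rank}(\tilde p):\|\tilde p-p\|_1\le\epsilon\}.$$

Distances are Euclidean. We put $s=\alpha-D>0$ and $J_{ij}=|i-j|^{-\alpha}$. A *dyadic cube* $Q$ of side $\ell=2^k$ is a set $\ell v+\{0,\dots,\ell-1\}^D$ with $v\in\mathbb Z^D$. The average of $h$ over $Q$ is $\bar h_Q$. For finitely supported $h$ and summable $\xi$, set
$$\mathcal E(h)=\sum_{\{i,j\}}J_{ij}(h_i-h_j)^2,\qquad \|\xi\|_*=\sup\{\langle\xi,h\rangle:\mathcal E(h)\le1\}.$$

For a random variable $Y$, we use the norm $\|Y\|_{\psi_1}=\inf\{u>0:\mathbb Ee^{|Y|/u}\le2\}$. Positive constants $c,C$ may depend on the model, but not on $d$, $\epsilon$ or the cluster.

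## 2. Approximation via hierarchical tensor-network

Let each $x_i$, $i\in\mathbb Z^D$, range over a finite set $\Sigma_i\subset[-1,1]$. Let $\nu$ be a Gibbs state with symmetric couplings $K$ and arbitrary potentials $V_i$. This means that, for every finite $U$, the conditional law of $x_U$ given the other variables is proportional to
$$\exp\Big(\sum_{\{i,j\}\cap U\ne\emptyset}K(i,j)x_ix_j+\sum_{i\in U}V_i(x_i)\Big).$$
Finite systems are included by taking $\Sigma_i=\{0\}$ outside $\Lambda$. Let $p$ be the marginal of $\nu$ on $\Lambda$, and let $z=x-\mathbb Ex$.

### 2.1. Main idea

Across a cut, a Gibbs density has the form $f(x)g(y)\exp(\sum_ka_k(x)b_k(y))$. Each monomial in the Taylor series of the exponential contributes rank one. The number of monomials needed depends on the size of the features $a_k,b_k$ on typical configurations.

In a chain, a feature on length scale $\ell$ can be as large as $\ell^{1-\alpha/2}$. In a ferromagnet, its fluctuations are nevertheless at most of order one. There are about $\log d$ scales, and this leads to polynomial rank.

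Away from criticality, the fluctuations decay as a power of $\ell$. A feature of multipole order $q$ on scale $2^j$ then has size $e^{-c(q+j)}$. Counting the monomials larger than $e^{-t}$ amounts to counting plane partitions, and gives $\exp(O(t^{2/3}))$.

We use the following form of the usual admissibility condition for hierarchical matrices.

**Assumption 1.** There are $\alpha>D$, $B>0$ and $\eta\ge1$ with the following property. Let $Q$ be a dyadic cube of side $\ell$ and center $o_Q$, and let $j\notin Q$. If $\ell=1$ or $\operatorname{dist}(j,Q)\ge\eta\ell$, then for $i\in Q$,
$$K(i,j)=\sum_{q\in\mathbb N_0^D}c_q(Q,j)\Big(\frac{i-o_Q}{\ell}\Big)^q,\qquad |c_q(Q,j)|\le B\,16^{-|q|}\operatorname{dist}(j,Q)^{-\alpha}.$$

The couplings $K=\pm\beta J$ satisfy this with $B=2^{\alpha/2}\beta$ and $\eta=80\sqrt D$. Indeed, put $u=o_Q-j$. On the polydisc $|\zeta_k|\le|u|/(5\sqrt D)$, the function $(\sum_k(u_k+\zeta_k)^2)^{-\alpha/2}$ is holomorphic and bounded by $2^{\alpha/2}|u|^{-\alpha}$. Cauchy's estimates give the claim.

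### 2.2. Choice of features

Fix a cluster $A$. Call a dyadic cube $Q\subseteq A$ admissible if $\ell=1$ or $\operatorname{dist}(Q,\mathbb Z^D\setminus A)\ge\eta\ell$. The maximal admissible cubes form a partition $\mathcal W$ of $A$. By maximality, a member of side $\ell$ lies within distance $C\ell$ of a face of $A$. Comparing volumes gives
$$\#\{Q\in\mathcal W\text{ of side }\ell:\ Q\subseteq P\}\le C(\ell'/\ell)^{D-1}\tag{1}$$
for every dyadic cube $P$ of side $\ell'\ge\ell$. In particular, $|\mathcal W|\le C\log d$ if $D=1$, and $|\mathcal W|\le CM^{D-1}$ if $D\ge2$.

For $Q\in\mathcal W$ and $q\in\mathbb N_0^D$, define the linear features
$$a_{Q,q}(h)=\frac{B^{1/2}}{4^{|q|}\ell^{\alpha/2}}\sum_{i\in Q}\Big(\frac{i-o_Q}\ell\Big)^qh_i,\qquad b_{Q,q}(h)=\frac{4^{|q|}\ell^{\alpha/2}}{B^{1/2}}\sum_{j\notin A}c_q(Q,j)h_j.$$
They separate the interaction across the cut:
$$\sum_{i\in A,\,j\notin A}K(i,j)z_iz_j=\sum_{Q,q}a_{Q,q}(z)\,b_{Q,q}(z).\tag{2}$$

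**Lemma 2.** Let $H_Q(h)=\ell^{-s}\sum_{i\in Q}h_i^2$ and $\mathcal E_Q(h)=\sum_{i\in Q,\,j\notin A}J_{ij}(h_i-h_j)^2$. Then
$$a_{Q,q}(h)^2+b_{Q,q}(h)^2\le CB\,16^{-|q|}\min\big\{\ell^{D-s}\|h\|_\infty^2,\ \ \ell^{-s}\|h\|_2^2,\ \ H_Q(h)+\mathcal E_Q(h)\big\},$$
where $C$ depends only on $D$ and $\alpha$.

*Proof.* For $i\in Q$ and $j\notin A$, we have $\ell\le|i-j|\le(1+\sqrt D)\operatorname{dist}(j,Q)$. Up to the factor $CB^{1/2}4^{-|q|}$, the two features are therefore bounded by
$$\ell^{-\alpha/2}\sum_{i\in Q}|h_i|\qquad\text{and}\qquad \ell^{\alpha/2}\sum_{j\notin A}J_{ij}|h_j|\quad\text{for any }i\in Q.\tag{3}$$
Moreover, $\sum_{j\notin A}J_{ij}\le C\ell^{-s}$ and $\sum_{j\notin A}J_{ij}^2\le C\ell^{D-2\alpha}$. With Cauchy–Schwarz, this gives the first two bounds, and the third bound for $a_{Q,q}$.

The square of the second expression in (3) is at most $C\ell^D\sum_{j\notin A}J_{ij}h_j^2$. Average this over $i\in Q$ and use $h_j^2\le2h_i^2+2(h_i-h_j)^2$. This gives the third bound for $b_{Q,q}$. ∎

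### 2.3. Trimming

Write $k=(Q,q)$. Given weights $\omega_k>0$, put
$$S_A=\sum_ke^{\omega_k}\big(a_k(z)^2+b_k(z)^2\big).$$

**Proposition 3.** Let $0<\epsilon<1$, $t=2\log(12d/\epsilon)$ and $\theta>0$. Suppose that $\nu(S_A>W)\le e^{-t}$ for every cluster $A$. Then there is a probability distribution $\tilde p$ with $\|\tilde p-p\|_1\le\epsilon$ and
$$\log\operatorname{rank}(\tilde p)\le2\max_A\Big[\theta(W+t)-\sum_k\log(1-e^{-\theta\omega_k})\Big].\tag{4}$$

*Proof.* Let $\psi(x)=\nu(x_\Lambda\mid x_{\Lambda^c})^{1/2}$. This is a unit vector in $L^2$, taken with counting measure for $x_\Lambda$ and the marginal of $\nu$ for $x_{\Lambda^c}$. By (2), for each cluster $A$,
$$\psi=f(x_A)\,g(x_{A^c})\sum_n\prod_k\frac{(a_kb_k/2)^{n_k}}{n_k!},$$
where $n$ ranges over finitely supported sequences of nonnegative integers.

Define $\psi_A$ by keeping the terms with $\omega\cdot n\le W+t$, and multiplying by the indicators of $\sum e^{\omega_k}a_k^2\le W$ and $\sum e^{\omega_k}b_k^2\le W$. Each retained term is a function of $x_A$ times a function of $x_{A^c}$. The number $R_A$ of these terms satisfies
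$$R_A\le\sum_ne^{\theta(W+t-\omega\cdot n)}=e^{\theta(W+t)}\prod_k(1-e^{-\theta\omega_k})^{-1}.$$

Where both indicators equal one, $\sum e^{\omega_k}|a_kb_k|\le W$. There the omitted terms sum to at most $e^{-(W+t)}e^{W/2}$ in absolute value, while the full series is at least $e^{-W/2}$. Thus $|\psi-\psi_A|\le e^{-t}\psi$ on that set, and
$$\|\psi-\psi_A\|^2\le e^{-2t}+\nu(S_A>W)\le2e^{-t}.$$

We combine the cuts as in the hierarchical SVD [14]. Let $P_A$ be the orthogonal projection, in the variable $x_A$, onto the span of the $R_A$ left factors. Then $\|\psi-P_A\psi\|\le\sqrt2e^{-t/2}$. Apply all these projections to $\psi$, larger clusters first, and call the result $\tilde\psi$. Telescoping gives
$$\|\psi-\tilde\psi\|\le2\sqrt2\,de^{-t/2}\le\epsilon/4.$$
Every projection applied after $P_A$ acts entirely inside or entirely outside $A$. Hence $\tilde\psi$ has rank at most $R_A$ across $A$.

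Put $\hat\psi=\tilde\psi/\|\tilde\psi\|$. Then $\|\psi^2-\hat\psi^2\|_1\le2\|\psi-\hat\psi\|\le\epsilon$, and $\hat\psi^2$ has rank at most $R_A^2$ across $A$. Integrating out $x_{\Lambda^c}$ gives $\tilde p$. ∎

## 3. Analysis of approximation error

We consider three conditions on the fluctuations of $\nu$, with constants $\gamma,\delta>0$.

- **(F1)** $\mathbb Ee^{\langle\xi,z\rangle}\le\exp(\gamma\|\xi\|_*^2/2)$ for every summable $\xi$.
- **(F2)** $\mathbb Ee^{\langle\xi,z\rangle}\le\exp(\gamma\|\xi\|_2^2/2)$ for every summable $\xi$.
- **(F3)** $D=1$, and $\|\langle\phi,z\rangle\|_{\psi_1}\le\gamma\ell^{\alpha/2-\delta}$ whenever $\|\phi\|_\infty\le1$ and $\phi$ is supported on an interval of $\ell$ sites.

Put $\Gamma_d=\log^2d$ if $D\ge2$ and $\alpha=D+1$. In all other cases put $\Gamma_d=1$.

**Theorem 4.** Suppose Assumption 1 holds, and let $0<\epsilon<1$. In each case below there is a probability distribution $\tilde p$ with $\|\tilde p-p\|_1\le\epsilon$ and the stated rank.

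(a) If (F1) holds, or $\alpha>D+1$, or $(D,\alpha)=(1,2)$, then
$$\log\operatorname{rank}(\tilde p)\le C\big(M^{D-1}+\Gamma_d\log(d/\epsilon)\big).$$
When $\alpha<D+1$, the constant depends only on $D,\alpha,\eta$ and the product $B\gamma$.

(b) Let $D=1$. If $\alpha>2$, or (F2) holds, or $\alpha<2$ and both (F1) and (F3) hold, then
$$\log\operatorname{rank}(\tilde p)\le C\log^{2/3}(d/\epsilon).$$

*Proof.* We combine Proposition 3 with Lemmas 7 and 8 of Appendix A.

(a) Take $\omega_{Q,q}=(1+|q|)\log2$ and $\theta=1$. The series in (4) contributes at most $C|\mathcal W|$, so it remains to find $W$.

If $s>1$ or $s=D=1$, the first bound of Lemma 2 and (1) give, for every configuration,
$$S_A\le CBM^{D-1}\sum_{\ell=2^j\le M}\ell^{1-s}.$$
This is $O(M^{D-1})$ in the first case and $O(\log d)$ in the second.

Otherwise $s\le1$, $s<D$, and (F1) holds. Let $u$ range over the functionals $e^{\omega_k/2}a_k$ and $e^{\omega_k/2}b_k$. The third bound of Lemma 2, Lemma 8, and $\sum_Q\mathcal E_Q\le\mathcal E$ give
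$$\sum_u\|u\|_*^2\le CB|\mathcal W|,\qquad \sum_uu(h)^2\le CB\,\Gamma_d\,\mathcal E(h).$$
By Lemma 7 we may take $W=CB\gamma(|\mathcal W|+\Gamma_dt)$. This proves (a).

(b) Take
$$\omega_{Q,q}=(1+q)\log2+\kappa\max\{0,\log(\ell/\ell_0)\}.$$
We choose $\kappa>0$ and $\ell_0\ge1$ so that $W=Ct$ is permitted. Recall that $\mathcal W$ has $O(1)$ intervals of each length.

- If $\alpha>2$, take $\ell_0=1$ and $\kappa=(s-1)/2$. The first bound of Lemma 2 gives $S_A\le C$.
- Under (F2), take $\ell_0=1$ and $\kappa=s/2$. The second bound gives $\sum_u\|u\|_2^2\le C$, and Lemma 7 gives $W=Ct$.
- Under (F1) and (F3), take $\kappa=\delta$ and $\ell_0=t^{1/\delta}$.

In the third case, the argument of (a) shows that the terms of $S_A$ with $\ell\le\ell_0$ sum to at most $C(\log\ell_0+t)$, except with probability $e^{-t}/2$. For the other terms, (F3) gives $\|a_{Q,q}(z)\|_{\psi_1}\le C4^{-q}\ell^{-\delta}$. Splitting the sum that defines $b_{Q,q}$ into dyadic shells around $Q$ gives
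$$\|b_{Q,q}(z)\|_{\psi_1}\le C4^{-q}\ell^{\alpha/2}\sum_{j\ge0}(2^j\ell)^{-\alpha}(2^j\ell)^{\alpha/2-\delta}\le C4^{-q}\ell^{-\delta}.$$
Hence $\sum_{\ell>\ell_0}e^{\omega_k/2}(|a_k|+|b_k|)$ has $\psi_1$ norm at most $C\ell_0^{-\delta}=C/t$. It is therefore at most a constant, except with probability $e^{-t}/2$. So $W=Ct$ is permitted here too.

It remains to count. Give $(Q,q)$ the level $n=1+q+\lfloor\max\{0,\log_2(\ell/\ell_0)\}\rfloor$. Then $\omega_{Q,q}\ge cn$, and at most $C(n+\log\ell_0)$ features have level $n$. Using $-\log(1-e^{-u})\le1/(e^u-1)$ and comparing with integrals,
$$-\sum_{n\ge1}n\log(1-e^{-c\theta n})\le C\theta^{-2}.$$
A direct integral comparison gives $-\sum_{n\ge1}\log(1-e^{-c\theta n})\le C\theta^{-1}$. Thus (4) is at most $C(\theta t+\theta^{-2}+\theta^{-1}\log\ell_0)$. Choose $\theta=t^{-1/3}$. ∎

## 4. Long-range Ising models

Now let $x_i\in\{-1,1\}$, $K=\beta J$ and $V_i=0$, with $0<\beta<\infty$. Let $\mu^\pm$ be the infinite-volume states obtained from plus and minus boundary conditions. Put $m=\mu^+[x_0]$ and $\beta_c=\inf\{\beta:m>0\}$. For $D=1$, $\beta_c$ is finite exactly when $\alpha\le2$ [3].

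Let $p^*$ be the marginal on $\Lambda$ of any convex combination of $\mu^+$ and $\mu^-$.

**Theorem 5.** Fix $D$, $\alpha>D$ and $\beta$. There is $\epsilon_0>0$ such that, for all sufficiently large $d$ and all $1/d\le\epsilon\le\epsilon_0$, the quantity $\log r_\epsilon(p^*)$ lies between two positive constant multiples of the following.

| Dimension | Decay | Temperature | Order of $\log r_\epsilon(p^*)$ |
|---|---|---|---|
| $D=1$ | $\alpha>1$ | $\beta<\beta_c$ (all $\beta$ if $\alpha>2$) | $\log^{2/3}d$ |
| $D=1$ | $1<\alpha<2$ | $\beta=\beta_c$ | $\log d$ |
| $D=1$ | $1<\alpha<2$ | $\beta>\beta_c$ | $\log^{2/3}d$ |
| $D\ge2$ | $\alpha>D$ | all $\beta$ | $d^{1-1/D}$ |

In the remaining case, $D=1$, $\alpha=2$ and $\beta\ge\beta_c$, we have $c\log^{2/3}d\le\log r_\epsilon(p^*)\le C\log d$.

*Proof.* For the upper bounds it suffices to treat $\mu^+$. The state $\mu^-$ is its spin flip, and mixing the two approximations at most doubles the rank.

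Lemma 9 supplies (F1) whenever Theorem 4(a) needs it. This gives $C\log d$ for $D=1$ and $CM^{D-1}$ for $D\ge2$. In the first row, Lemma 9 also supplies (F2). In the third row, Lemma 10 supplies (F3). Theorem 4(b) therefore applies to both rows.

The lower bounds are Lemmas 13, 14 and 15. ∎

**Remark 1.** For $\alpha<D+1$, Lemma 9 gives $\gamma=1/\beta$, while $B=2^{\alpha/2}\beta$. The constant in Theorem 4(a) is then independent of temperature. In particular, a chain with $1<\alpha<2$ satisfies $r_\epsilon(p^*)\le(d/\epsilon)^{C(\alpha)}$ for all $\beta$, $d$ and $0<\epsilon<1$.

**Remark 2.** The lower bounds in the second and fourth rows hold for every binary tree on the sites of $\Lambda$. A different clustering cannot avoid them.

**Corollary 6.** Let $I$ be the mutual information under $p^*$ between the two halves of $\Lambda$. At every temperature, $I\le CM^{D-1}$ if $D\ge2$, and $I\le C\log d$ if $D=1$. If $D=1$, $1<\alpha<2$ and $\beta=\beta_c$, then $I\ge c\log d$ for large $d$.

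*Proof.* By (7) below, a probability matrix of rank $r$ satisfies $\tilde p(x\mid y)\le f(x)$ with $\sum f\le r$. Its mutual information is therefore at most $\log r$. An $\ell_1$ perturbation of size $1/d$ changes the entropy of at most $d$ spins by $O(1)$. This gives the upper bounds.

For the lower bound, apply the data-processing inequality to the event $E$ in the proof of Lemma 14. ∎

## 5. Conclusion

For power-law ferromagnetic chains with $\alpha\ne2$, the low-rank assumption of hierarchical tensor sketching holds up to error $1/d$ with $d^{1+o(1)}$ parameters at every noncritical temperature. At criticality, polynomial rank is necessary and sufficient. In higher dimensions, the logarithm of the rank obeys an area law for every summable power law. Two questions remain open here: the exact order for $D=1$, $\alpha=2$, $\beta\ge\beta_c$, and whether a sketching algorithm attains these ranks efficiently.

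## Appendix A. Preliminaries of Theorems 4 and 5

The first lemma is a form of an inequality of Hsu, Kakade and Zhang [15].

**Lemma 7.** Assume (F1). Let $u_k$ be summable vectors with $\sum_k\|u_k\|_*^2\le\tau$ and $\sum_k\langle u_k,h\rangle^2\le\rho\,\mathcal E(h)$ for all finitely supported $h$. Then
$$\nu\Big(\sum_k\langle u_k,z\rangle^2>2\gamma\tau+4\gamma\rho t\Big)\le e^{-t}.$$
The same holds under (F2), with $\|\cdot\|_2^2$ in place of both $\|\cdot\|_*^2$ and $\mathcal E$.

*Proof.* By monotone convergence we may assume that the family is finite. Its Gram matrix $X$ for the Hilbert norm $\|\cdot\|_*$ has trace at most $\tau$ and norm at most $\rho$. Let $g$ be an independent standard Gaussian vector and let $\theta=1/(2\gamma\rho)$. Then
$$\mathbb Ee^{\frac\theta2\sum\langle u_k,z\rangle^2}=\mathbb Ee^{\sqrt\theta\sum g_k\langle u_k,z\rangle}\le\mathbb Ee^{\theta\gamma g^TXg/2}=\det(I-\theta\gamma X)^{-1/2}\le e^{\theta\gamma\tau}.$$
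Apply Markov's inequality. ∎

The second lemma is a discrete version of the fractional Hardy inequality.

**Lemma 8.** Let $s\le1$ and $s<D$, and let $h$ be finitely supported. Then $H_Q(h)\le C\mathcal E(h)$ for every dyadic cube $Q$, and $\sum_{Q\in\mathcal W}H_Q(h)\le C\Gamma_d\mathcal E(h)$.

*Proof.* For a dyadic cube $P$ of side $\ell_P$, put
$$w_P^2=\ell_P^{-s}\sum_{i\in P}(h_i-\bar h_P)^2=\ell_P^{-\alpha}\sum_{\{i,j\}\subset P}(h_i-h_j)^2.$$
Since $\sum_{P\ni i,j}\ell_P^{-\alpha}\le CJ_{ij}$, we have $\sum_Pw_P^2\le C\mathcal E(h)$.

The averages of $h$ over $P$ and over a child of $P$ differ by at most $C\ell_P^{(s-D)/2}w_P$. Let $Q^{(k)}$ be the $k$-th dyadic ancestor of $Q$. Since $\bar h_{Q^{(k)}}\to0$ and $H_Q=w_Q^2+\ell^{D-s}\bar h_Q^2$, telescoping gives
$$H_Q^{1/2}\le C\sum_{k\ge0}2^{-k(D-s)/2}w_{Q^{(k)}}.$$
This proves the first claim.

By (1), a given $P$ equals $Q^{(k)}$ for at most $C\min(2^k,M)^{D-1}$ members of $\mathcal W$. Minkowski's inequality now gives
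$$\Big(\sum_{Q\in\mathcal W}H_Q\Big)^{1/2}\le C\mathcal E(h)^{1/2}\sum_{k\ge0}2^{-k(D-s)/2}\min(2^k,M)^{(D-1)/2}.$$
The last sum is $O(1)$ if $s<1$, and $O(\log M)$ if $s=1<D$. ∎

We use the following published facts about the model of Section 4. Write $\langle\cdot\rangle_{P,g}$ for the Ising measure on a finite set $P$ with couplings $\beta J$ and fields $g$. When $m=0$, write $G(i)=\mu^+[x_0x_i]$.

**(I1) FKG, Griffiths and GHS inequalities** [16]. For arbitrary fields, increasing functions are positively correlated. For $g\ge0$, expectations of products of spins are nonnegative and nondecreasing in the couplings and fields. Also for $g\ge0$, $\operatorname{Cov}_{P,g}(x_i,x_j)$ is nonincreasing in each field. Integrating along $\theta g$, $0\le\theta\le1$, therefore gives
$$\sum_{j\in P}\operatorname{Cov}_{P,g}(x_i,x_j)\,g_j\le\langle x_i\rangle_{P,g}\le1.\tag{5}$$

**(I2) Lee–Yang theorem** [17]. If all fields have positive real part, the partition function is nonzero. Consequently $\operatorname{Re}\langle x_i\rangle_{P,g}>0$. Indeed, write the partition function as $Z_+e^{g_i}+Z_-e^{-g_i}$. Its nonvanishing forces $|Z_-|\le|Z_+|$, so $\langle x_i\rangle=(1-\zeta)/(1+\zeta)$ with $|\zeta|<1$.

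**(I3) Infinite-volume states** [16]. The state $\mu^+$ is translation invariant and ergodic, and is the decreasing limit of the measures with plus boundary conditions. With a positive uniform field the Gibbs state is unique, and it tends to $\mu^+$ as the field decreases to zero. If $m=0$, the zero-field Gibbs state is unique.

**(I4) Gaussian inequality** [18]. If $m=0$ and $\xi$ is summable, then $\mathbb Ee^{\langle\xi,x\rangle}\le\exp(\frac12\sum_{i,j}|\xi_i||\xi_j|G(i-j))$. Signed $\xi$ reduces to $|\xi|$ by (I1).

**(I5) Gaussian domination** [11, 12]. The kernel $J$ is reflection positive. Let $e(k)=\sum_{i\ne0}|i|^{-\alpha}(1-\cos(k\cdot i))$. Consider a torus of even side $N$, with periodized couplings and any uniform field. If $\sum_i\xi_i=0$, then
$$\mathbb Ee^{\langle\xi,x\rangle}\le\exp\Big(\frac1{2\beta N^D}\sum_{k\ne0}\frac{|\hat\xi(k)|^2}{e(k)}\Big),$$
where $k$ ranges over the torus frequencies and $\hat\xi(k)=\sum_j\xi_je^{\mathrm ik\cdot j}$.

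**(I6) The transition in the chain.** Let $D=1$. For $\beta<\beta_c$, $\sum_iG(i)<\infty$ [19]. For $1<\alpha<2$ and $\beta=\beta_c$, we have $m=0$ [20], and $G(i)$ is nonincreasing in $|i|$ [21]. In this critical case, every finite $U\ni0$ satisfies [22]
$$\beta\sum_{i\in U,\,j\notin U}G(i)J_{ij}\ge1.$$

## Appendix B. Proof of the fluctuation estimates

**Lemma 9.** If $s\le1$ and $s<D$, then $\mu^+$ satisfies (F1) with $\gamma=1/\beta$. If $D=1$ and $\beta<\beta_c$, then $\mu^+$ satisfies (F2).

*Proof.* The second claim follows from (I4) and (I6), with $\gamma=\sum_iG(i)$.

For the first, $e(k)\ge c|k|^s$ on $[-\pi,\pi]^D$, so $1/e$ is integrable. Integrating with respect to normalized Lebesgue measure, we have $\mathcal E(h)=\int e|\hat h|^2$. Hence $\|\xi\|_*^2=\int|\hat\xi|^2/e$.

Suppose $\xi$ has finite support and zero sum. In (I5), first let $N\to\infty$ at a positive field, and then let the field decrease to zero. By (I3), this gives (F1) for $\xi$.

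For general finitely supported $\xi$, apply this to $\xi-(\sum_i\xi_i)1_P/|P|$, with $P$ a growing cube. Dominated convergence gives $\|1_P/|P|\|_*\to0$, and ergodicity gives $\bar x_P\to m$ in probability. This proves (F1) for $\xi$. Summable $\xi$ follows by truncation. ∎

For $D=1$ and $s<1$, Lemmas 8 and 9 and translation invariance give
$$\mathbb Ee^{\langle\xi,z\rangle}\le\exp\big(C\ell^\alpha\|\xi\|_\infty^2\big)\tag{6}$$
whenever $\xi$ is supported on an interval of $\ell$ sites. In the ordered phase, the fluctuation scale $\ell^{\alpha/2}$ can be improved by a power.

**Lemma 10.** If $D=1$, $1<\alpha<2$ and $\beta>\beta_c$, then $\mu^+$ satisfies (F3) with $\delta=s(1-s)^2/30$.

*Proof.* We bound the variance of a block spin under every small tilt of $\mu^+$. The mechanism is that the ordered exterior of a suitable interval exerts a positive field, in which the interval responds weakly to perturbations.

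Let $I$ be an interval of $\ell$ sites. We may assume that $\ell$ is large. Let $\xi$ be supported on $I$, with $\|\xi\|_\infty\le\ell^{-\alpha/2+\delta}$, and define $d\mu_\xi\propto e^{\langle\xi,z\rangle}d\mu^+$. As a limit of finite-volume ferromagnets with fields, $\mu_\xi$ satisfies FKG. Put
$$X=\sum_{i\in I}x_i,\qquad n=\lceil\ell^{2/3}\rceil,\qquad w=\lceil\ell^{(1-s)/12}\rceil.$$

*Step 1: the response of an interval.* Let $P_0$ be any interval of $n$ sites, and let $P_1$ extend it by $w$ sites at each end. Define
$$\kappa_u=\beta\sum_{j\notin P_1}J_{uj}\quad(u\in P_1),\qquad \lambda_u=\beta\sum_{j\in P_1\setminus P_0}J_{uj}\quad(u\in P_0).$$
Then $\kappa_u\ge cn^{-s}$ and $\sum_u\lambda_u\le Cw$. Let $\mathsf M(g)=\langle\bar x_{P_0}\rangle_{P_0,g}$. By (I1) and (5), for $g\ge m\kappa/4$,
$$0\le\partial_u\mathsf M(g)\le\partial_u\mathsf M(m\kappa/4)\le Cn^{s-1}.$$

Put $f(\theta)=\mathsf M(\theta\kappa)$. We claim that $\varphi:=f'(m/4)\to0$ as $\ell\to\infty$. The field $\kappa+\lambda$ is the one produced by plus boundary conditions, so
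$$f(1)\ge\mathsf M(\kappa+\lambda)-Cwn^{s-1}\ge m-o(1).$$

For an upper bound, fix $\theta\ge1$ and an integer $R$. Take a site $i$ at distance at least $\sqrt n$ from the ends of $P_0$. Fixing the spins outside $[i-R,i+R]$ to $+1$ can only increase its magnetization. On that interval, $\theta\kappa$ tends uniformly to zero. Hence $\limsup f(\theta)$ is at most the central magnetization of $[-R,R]$ with plus boundary conditions. Letting $R\to\infty$ shows that $f(\theta)\to m$ for every $\theta\ge1$.

By (I2), $1/(1+f)$ is holomorphic and bounded by one on $\operatorname{Re}\theta>0$. By Vitali's theorem it converges there, locally uniformly, to the constant $1/(1+m)$. This proves the claim.

*Step 2: an interval with positive boundary field.* Call a site $b$ right-good if $\sum_{j=b}^{b+v-1}(x_j-m/2)\ge0$ for all $v\ge1$. Define left-good symmetrically.

Let $b_0$ be the first site to the right of $P_0$. Let $T_v$ be the corresponding partial sums starting at $b_0$, with $T_0=0$. If $T_v>0$ for all $v\ge w$, then $T$ attains its minimum at some $v<w$, and $b_0+v$ is right-good. By (6), $\mu^+(T_v\le0)\le e^{-cv^{1-s}}$.

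Let $b$ be the rightmost right-good site in $[b_0,b_0+w]$. Choose $a$ symmetrically on the left, and put $P=(a,b)$, so that $P_0\subseteq P\subseteq P_1$. If either site does not exist, put $P=\emptyset$.

This failure has $\mu^+$-probability at most $Ce^{-cw^{1-s}}$. By Jensen's inequality and (6), $d\mu_\xi/d\mu^+$ has second moment at most $e^{C\ell^{2\delta}}$. Since $2\delta<(1-s)^2/12$, Cauchy–Schwarz gives $\mu_\xi(P=\emptyset)\le\ell^{-10}$.

For every set $P'$, the event $\{P=P'\}$ depends only on spins outside $P'$. Let $\mathcal G$ be generated by $P$ and $x_{P^c}$. Under $\mu_\xi$, given $\mathcal G$, the law on a nonempty $P$ is therefore $\langle\cdot\rangle_{P,h}$, where
$$h_u=\xi_u+\beta\sum_{j\notin P}J_{uj}x_j\ge\frac m2\kappa_u-|\xi_u|\ge\frac m4\kappa_u.$$
The first inequality is summation by parts, using that $a$ and $b$ are good. The second uses $\alpha/2-\delta>s$.

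*Step 3: a covariance inequality.* From here on, expectations refer to $\mu_\xi$. Put $F=\mathbb E[\bar x_{P_0}\mid\mathcal G]$, and let $\tilde F=\mathsf M(g(x))$, where
$$g_u(x)=\max\Big\{\frac m4\kappa_u,\ \xi_u+\beta\sum_{j\notin P_1}J_{uj}x_j\Big\},\qquad u\in P_0.$$

When $P\ne\emptyset$, we have $|h_u-g_u|\le\lambda_u$. By (I1), deleting the spins of $P\setminus P_0$ decreases the magnetization, and fixing them to $+1$ increases it. Thus $\mathsf M(h)\le F\le\mathsf M(h+\lambda)$. Step 1 and the failure bound now give
$$\|F-\tilde F\|_{L^2}\le Cwn^{s-1}.$$

For $j\notin P_1$, put $L_j=\beta\sum_{u\in P_0}J_{uj}\,\partial_u\mathsf M(m\kappa/4)$. Then $\sum_jL_j=\varphi$, and $\sum_jL_jx_j-\tilde F$ is continuous and increasing. Write $c_j=\operatorname{Cov}(x_j,X)\ge0$. FKG gives $\operatorname{Cov}(\tilde F,X)\le\sum_jL_jc_j$.

Also, (5) gives $\operatorname{Cov}(\bar x_{P_0},X\mid\mathcal G)\le Cn^s$. By the law of total covariance,
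$$\frac1n\sum_{i\in P_0}c_i\le\sum_jL_jc_j+Cn^s+Cwn^{s-1}\sqrt{\operatorname{Var}X}.$$

*Step 4: summation.* Let $c^*$ be the supremum of $\sum_{j\in I'}c_j$ over intervals $I'$ of $\ell$ sites. Then $\operatorname{Var}X\le c^*\le\ell^2$. Sum the last display over $2\ell$ consecutive positions of $P_0$, including all those that meet a given $I'$. The weights $L_j$ translate with $P_0$, so
$$c^*\le2\varphi c^*+C\ell n^s+C\ell wn^{s-1}\sqrt{c^*}.$$
Since $\varphi\to0$, we conclude that
$$\operatorname{Var}_{\mu_\xi}X\le C\big(\ell^{\alpha-s/3}+\ell^{\alpha-(1-s)/6}\big)\le C\ell^{\alpha-2\delta}.$$

Now let $\phi$ be supported on $I$, with $\|\phi\|_\infty\le1$. The function $u\mapsto\log\mu^+[e^{u\langle\phi,z\rangle}]$ vanishes to first order at zero. Spin covariances are nonnegative, so its second derivative is at most $\operatorname{Var}_{\mu_{u\phi}}X$. The function is therefore bounded by a constant at $u=\pm\ell^{-\alpha/2+\delta}$. This gives (F3). ∎

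## Appendix C. Proof of the lower bounds

We first prove two reductions, and then the three lower bounds.

**Lemma 11.** Let $\pi(x,y)$ be a positive probability matrix, and let $\pi^\otimes$ be the product of its marginals. Suppose a real matrix $\tilde\pi$ of rank at most $r$ satisfies $\|\tilde\pi-\pi\|_1\le\epsilon\le1$. Then for every event $E$ and every $\tau>0$,
$$\pi(E)\le\epsilon+2\tau+2r\tau^{-2}\pi^\otimes(E).$$

*Proof.* Take an Auerbach basis $u_k$ of the column space of $\tilde\pi$ in $\ell_1$. Each $u_k$ has norm one, and the coordinates of a vector are bounded by its norm. With $f=\sum_k|u_k|$ and $g(y)=\|\tilde\pi(\cdot,y)\|_1$,
$$|\tilde\pi(x,y)|\le f(x)g(y),\qquad \sum f\le r,\qquad\sum g\le2.\tag{7}$$
By Markov's inequality, outside an event of $\pi$-probability at most $2\tau$, we have $f(x)\le r\pi(x)/\tau$ and $g(y)\le2\pi(y)/\tau$. Sum (7) over the remaining part of $E$. ∎

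Let $\Lambda'=[M/4,3M/4)^D\cap\mathbb Z^D$.

**Lemma 12.** Let $U\subseteq\Lambda'$ be a union of groups $U_1,\dots,U_N$ at mutual distance at least $R$, where $1\le R\le M$. Suppose $\|\tilde p-p^*\|_1\le\epsilon$. Then there are a conditional law $\pi$ of $x_U$ under $p^*$ and a rescaled slice $\tilde\pi$ of $\tilde p$ with $\|\tilde\pi-\pi\|_1\le\epsilon$. Moreover,
$$e^{-\Delta}\le\frac{\pi}{\pi_1\otimes\cdots\otimes\pi_N}\le e^\Delta,\qquad\Delta=C|U|R^{-s},$$
where $\pi_k$ is an Ising measure on $U_k$ with couplings $\beta J$ and fields bounded by $C$.

*Proof.* For a configuration $y$ on $\Lambda\setminus U$, consider $\|\tilde p(\cdot,y)/p^*(y)-p^*(\cdot\mid y)\|_1$. Its average under $p^*$ is at most $\epsilon$, so it is at most $\epsilon$ for some $y$.

The law $p^*(\cdot\mid y)$ is a mixture, over configurations outside $\Lambda$, of Ising measures on $U$. In each of them, delete the couplings between different groups and the fields coming from outside $\Lambda$. This changes the exponent by at most $C|U|R^{-s}$. It leaves the same product measure in every case. ∎

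**Lemma 13.** If $D=1$, then $\log r_{1/2}(p^*)\ge c\log^{2/3}d$ for large $d$.

*Proof.* We place $n$ spins on each side of a cut so that their joint law has no very small singular value. We then amplify this over many cuts. The geometric spacing is that of Newman's rational approximation [23].

*One cut.* Let $u_1=1/2$, and let $u_{k+1}$ be the least element of $\frac12+\mathbb Z$ that is at least $e^{1/\sqrt n}u_k$. Then $u_n\le ne^{\sqrt n}$. The positive definite Cauchy matrix $H_{kl}=1/(u_k+u_l)$ satisfies
$$(H^{-1})_{kk}=2u_k\prod_{l\ne k}\Big(\frac{u_k+u_l}{u_k-u_l}\Big)^2\le2u_n\prod_{j\ge1}\coth^4\Big(\frac j{2\sqrt n}\Big)\le e^{C\sqrt n}.$$
The last step uses that $\log\coth$ is decreasing and integrable on $(0,\infty)$. Taking the trace gives $H\succeq e^{-C\sqrt n}I$.

By Schur's product theorem, $Y\succeq\lambda I$ and $Z\succeq0$ imply $Y\circ Z\succeq\lambda\operatorname{diag}(Z)$, where $\circ$ is the entrywise product. The matrix $((u_k+u_l)^{-s})$ is positive semidefinite, because $u^{-s}$ is a positive mixture of exponentials. Hence
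$$Y:=\big(\beta(u_k+u_l)^{-\alpha}\big)\succeq\lambda I,\qquad\lambda=e^{-C\sqrt n}.$$

For $x,y\in\{\pm1\}^n$, write $e^{x^TYy}=e^{\lambda x\cdot y}e^{x^T(Y-\lambda I)y}$. The first kernel has least eigenvalue $(2\sinh\lambda)^n$. The second is positive semidefinite with diagonal at least one. So the kernel $e^{x^TYy}$ has least eigenvalue at least $\lambda^n$.

Now take the sites at distances $u_1,\dots,u_n$ on both sides of the midpoint of a bond. An Ising law on these sites with bounded fields equals $f(x)g(y)e^{x^TYy}$, with $f,g\ge e^{-Cn}$. Its least singular value is therefore at least $\sigma:=e^{-Cn^{3/2}}$.

*Many cuts.* Put $N=\lceil32/\sigma^2\rceil$ and $n=\lfloor c\log^{2/3}d\rfloor$, with $c$ so small that $N\le d^{\min(s,1)/4}$. Choose pairwise nonadjacent clusters $A_1,\dots,A_N$ in the middle third of $\Lambda$, with a common length in $[\sqrt d,2\sqrt d)$. Place one group of $2n$ sites around the right end of each cluster.

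Lemma 12 applies with $R=\sqrt d$ and $\Delta=o(1)$. Let $x^{(k)}$ and $y^{(k)}$ be the left and right spins of group $k$. The only selected spins in $A_k$ are $x^{(k)}$.

Suppose that $\operatorname{rank}(\tilde p)<2^n$ and $\|\tilde p-p^*\|_1\le1/2$. For each $k$ there is a Euclidean unit vector $g_k$ such that $\sum_{x^{(k)}}g_k(x^{(k)})\tilde\pi=0$ for all values of the other spins. On the other hand, $\|g_k^T\pi_k\|_1\ge\sigma$. We can therefore choose signs $h_k(y^{(k)})$ so that $Z_k=g_kh_k\in[-1,1]$ has mean at least $\sigma$ under $\pi_k$.

Let $\Phi(Z)$ be the probability that independent signs with means $Z_1,\dots,Z_N$ sum to at least $N\sigma/2$. This function is affine in each $Z_k$, and each of its nonconstant monomials sums to zero against $\tilde\pi$. Hoeffding's inequality gives
$$\sum\tilde\pi\,\Phi=\Phi(0)\sum\tilde\pi\le2e^{-4},\qquad \sum\pi\,\Phi\ge e^{-\Delta}(1-e^{-4}).$$
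Since $0\le\Phi\le1$, this contradicts $\|\tilde\pi-\pi\|_1\le1/2$. ∎

For the last two lemmas, note that every binary tree has a cluster containing between one third and two thirds of any given set of at least two sites. To find it, descend from the root, always into the child with the larger share.

**Lemma 14.** Let $D=1$, $1<\alpha<2$ and $\beta=\beta_c$. There is $\epsilon_0>0$ such that $r_{\epsilon_0}(p^*)\ge d^c$ for large $d$, on every binary tree.

*Proof.* We first derive the order of the critical two-point function by a known argument; see [24]. For an interval $I$ of $\ell$ sites, (I6) and (6) give $G(\ell)\le\mathbb E\bar x_I^2\le C\ell^{s-1}$.

Next apply the inequality in (I6) to $U=[-v,v]$, and average over $\ell\le v<2\ell$. Since $s<1$, this yields $\sum_{|i|\le2\ell}G(i)\ge c\ell^s$. With the upper bound, it follows that $\sum_{\ell<|i|\le R\ell}G(i)\ge\ell^s$ for a large constant $R$. Monotonicity then gives
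$$c\,\ell^{s-1}\le G(\ell)\le C\ell^{s-1}.$$

Let $A$ be any set with $d/3\le|A|\le2d/3$. For each $2\le k\le\log_2d$, some interval $I_k\subseteq\Lambda$ of length $2^k$ has between one quarter and three quarters of its sites in $A$. This follows by averaging over the dyadic intervals and sliding an interval one site at a time. Put
$$a_k=2^{-k\alpha/2}\sum_{i\in I_k\cap A}x_i,\qquad b_k=2^{-k\alpha/2}\sum_{i\in I_k\setminus A}x_i.$$
These vectors have $n=\log_2d-1$ coordinates. The bounds on $G$ give
$$\mathbb Ea_kb_k\ge c_1>0,\qquad \mathbb Ea_ka_l,\ \mathbb Eb_kb_l\le C2^{-|k-l|(1-s)/2}.$$
By (I4), $\mathbb Ee^{\langle v,a\rangle}\le e^{C|v|^2}$ for all $v\in\mathbb R^n$, and likewise for $b$.

Let $E=\{\langle a,b\rangle\ge c_1n/2\}$. The fourth moments of $a_k$ and $b_k$ are bounded, so $\mathbb E\langle a,b\rangle^2\le Cn^2$. Since $\mathbb E\langle a,b\rangle\ge c_1n$, Cauchy–Schwarz gives $p^*(E)\ge c_2>0$.

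Under the product of the two marginals, $a$ and $b$ are independent. For small $\theta$, the Gaussian linearization used in Lemma 7 gives
$$\mathbb E^\otimes e^{\theta\langle a,b\rangle}\le\mathbb Ee^{C\theta^2|b|^2}\le e^{C'\theta^2n}.$$
Hence $E$ has product probability at most $e^{-cn}$. Apply Lemma 11 with $\epsilon_0=\tau=c_2/4$. ∎

**Lemma 15.** If $D\ge2$, then $\log r_{1/2}(p^*)\ge cM^{D-1}$ for large $M$, on every binary tree.

*Proof.* Take a cluster $A$ containing between one third and two thirds of $\Lambda'$. By the edge-isoperimetric inequality for the grid [25], at least $cM^{D-1}$ nearest-neighbor edges of $\Lambda'$ join $A$ to its complement. Choose greedily $N\ge cM^{D-1}/R^D$ of them at mutual distance at least $R$. Apply Lemma 12 with these edges as the groups.

Under $\pi_k$, the two spins $x_k,y_k$ have coupling $\beta$ and bounded fields. Their covariance is therefore at least some $c_1>0$ independent of $R$. Let
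$$E=\Big\{\sum_k(x_k-\pi_k[x_k])(y_k-\pi_k[y_k])\ge c_1N/2\Big\}.$$
Hoeffding's inequality and Lemma 12 give
$$\pi(E^c)\le e^{\Delta-c_2N},\qquad\pi^\otimes(E)\le e^{2\Delta-c_2N},$$
with $c_2>0$ independent of $R$. Fix $R$ so large that $2\Delta\le c_2N/2$. Lemma 11 with $\tau=1/8$ gives rank at least $ce^{c_2N/2}$. ∎
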